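\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\def\P{\ensuremath{\mathbb{P}}}
\newcommand{\C}{\mathcal{C}([0,1])}
\newcommand{\wid}{\operatorname{wd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Limits of the contraction method in interval-valued\\ multi-adjoint normal logic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banach's theorem can be used to show that a fuzzy normal logic program has a unique stable model, which is reached by iterating the immediate consequence operator. This paper studies how far the method can be taken for the finite interval-valued programs of Cornejo, Lobo and Medina, built from exponential interval products and the standard negation. Their hypothesis is an explicit inequality $\lambda(\P)<1$.

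We show that this inequality does not imply unicity, but that it makes the iteration converge whenever the stable model is unique. If it is relaxed to $\lambda(\P)\le1$, convergence from the least interpretation becomes undecidable, even for programs with a unique stable model.

We also characterize the programs whose operator is a contraction for some metric inducing the usual topology. For rational weights, this class is recursively enumerable but not decidable. Undecidability already holds for programs with a unique stable model that use only the ordinary product, at most two literals per body and a single imprecise weight.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The meaning of a positive logic program is its least model, which is obtained by iterating the immediate consequence operator $T_\P$. In the presence of negation, a program may have several stable models and the iteration may oscillate. Both difficulties disappear when $T_\P$ is a contraction. This observation has been used in several settings:
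\begin{itemize}
\item Fitting~\cite{Fitting} applied Banach's theorem to classical programs, choosing the metric according to the program.
\item Madrid and Ojeda-Aciego~\cite{Madrid} obtained a unicity condition for residuated programs on $[0,1]$ with the product and the standard negation.
\item Cornejo, Lobo and Medina~\cite{CLM} considered multi-adjoint normal logic programs on the lattice $\C$ of subintervals of $[0,1]$. From an inequality on the weights and exponents, written here as $\lambda(\P)<1$, they conclude that the stable model is unique and can be computed by iteration from the least interpretation $I_\bot$.
\end{itemize}

The inequality of~\cite{CLM} comes from one particular metric, the supremum norm. One could hope to weaken it, by better estimates and better metrics, until it covers every program on which the method works. We prove that no condition that can be checked by an algorithm achieves this. Call a program of the kind considered in~\cite[Section~4.2]{CLM} \emph{contractive} if $T_\P$ is a contraction for some metric inducing the usual topology. Our results are the following, where weights are rational in all algorithmic statements.
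\begin{enumerate}
\item If $\lambda(\P)<1$, then $\P$ is contractive if and only if it has a unique stable model (Theorem~\ref{th:strict}). Unicity itself may fail (Example~\ref{ex:two}), so the unicity theorem of~\cite{CLM} needs a correction.
\item Among programs with $\lambda(\P)\le1$ and a unique stable model, it is undecidable whether the iteration from $I_\bot$ converges (Theorem~\ref{th:bottom}).
\item Contractive programs have an exact characterization, which shows that they are recursively enumerable (Theorem~\ref{th:criterion}). Contractivity is decidable when only the ordinary product is used and all weights are single numbers.
\item One fact with an imprecise weight $[\theta,1]$, for any fixed rational $0\le\theta<1$, makes contractivity undecidable (Theorem~\ref{th:main}). This holds with the ordinary product, $\lambda(\P)\le2$ and a unique stable model. No algorithm can even distinguish the programs whose iteration stops at the stable model from every start from those whose iteration diverges from some start.
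\end{enumerate}

The closest earlier results to the last item concern dynamical systems. Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis~\cite{BBKPT} proved that stability is undecidable for piecewise affine maps, and Blondel, Bournez, Koiran and Tsitsiklis~\cite{BBKT} extended this to continuous piecewise affine maps and saturated linear systems. See~\cite{SLL} for a recent result on polynomial vector fields. We follow~\cite{BBKT} in starting from Hooper's theorem and in coding stacks by real numbers. However, that simulation uses exact sums and affine expansions, which are not among our connectives. Moreover, $T_\P$ is always monotonic for inclusion of intervals, and we require its fix-point to be unique in all instances. We handle these restrictions with three constructions: a simulation on a bounded set using only integer coefficients, an exact rescaling of quotients of truth-values, and a detector of imprecision.

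Section~\ref{sec:pre} fixes the notation and lists the results that we quote. Section~\ref{sec:pos} contains the positive results, and Section~\ref{sec:neg} the two undecidability theorems. Section~\ref{sec:con} closes with some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Programs defined on $\C$}

An element of $\C$ is written $x=[x^-,x^+]$, and its width is $\wid(x)=x^+-x^-$. Intervals of width $0$, and tuples of them, are called \emph{precise} and are identified with numbers and points. The order $\le$, the product $*$, the maximum $\vee$ and the minimum $\wedge$ are defined on each endpoint separately, and $\neg x=[1-x^+,1-x^-]$.

\begin{definition}[\cite{CLM}]
A \emph{program} is a finite set $\P$ of rules
\begin{equation}\label{eq:rule}
\langle p\leftarrow^{\alpha\gamma}_{\beta\delta} q_1*\cdots*q_h*\neg q_{h+1}*\cdots*\neg q_k;\ \vartheta\rangle ,
\end{equation}
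where $q_1,\dots,q_k$ are distinct propositional symbols, $\vartheta\in\C$, and $\alpha\ge\beta\ge1$ and $\gamma\ge\delta\ge1$ are integers. A \emph{fact} has $k=0$ and body $1$. A plain arrow means that the four exponents are $1$, which is the case of the \emph{ordinary product}.
\end{definition}

An \emph{interpretation} assigns an interval to each symbol of $\P$. Interpretations form a compact space $\mathcal I$, with the supremum norm $\|\cdot\|$ on the endpoints, and $I_\bot$ is the constant interpretation $[0,0]$. If the body of~\eqref{eq:rule} has the value $x$ under $I$, the rule produces
$$[(\vartheta^-)^\alpha(x^-)^\gamma,\ (\vartheta^+)^\beta(x^+)^\delta].$$
The value $T_\P(I)(p)$ is the maximum of the intervals produced by the rules with head $p$, or $[0,0]$ if there are none.

The \emph{reduct} $\P_I$ is obtained by replacing each literal $\neg q$ by the constant $\neg I(q)$. Its least model is the least fix-point of $T_{\P_I}$, namely $\lim_n T_{\P_I}^n(I_\bot)$. When this model equals $I$, we say that $I$ is a \emph{stable model} of $\P$. Every stable model is a fix-point of $T_\P$, since $T_\P(I)=T_{\P_I}(I)$.

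We write $I\subseteq J$ if $I(p)\subseteq J(p)$ for all $p$. All the operations above are continuous and monotonic for inclusion, and so is $T_\P$. The next statement is an instance of the well-founded construction; see~\cite{KHS}.

\begin{proposition}\label{prop:exist}
Every program has a stable model. In particular, if $T_\P$ has only one fix-point, it is the unique stable model.
\end{proposition}
\begin{proof}
The mapping $I\mapsto\lim_nT^n_{\P_I}(I_\bot)$ is monotonic for inclusion. Under reverse inclusion, $\mathcal I$ has a least element and every chain has a supremum. A monotonic self-mapping of such a poset has a fix-point~\cite{Markowsky}.\qed
\end{proof}

\begin{definition}
Let $\vartheta_q$ be the largest value $\vartheta^+$ among the rules with head $q$, or $0$ if there are none. We denote by $\lambda(\P)$ the maximum, over the rules~\eqref{eq:rule} of $\P$, of
$$
\delta\,(\vartheta^+)^\beta\Bigg(\sum_{j=1}^h\vartheta_{q_j}^{\delta-1}\prod_{i\le h,\ i\ne j}\vartheta_{q_i}^{\delta}+(k-h)\prod_{i\le h}\vartheta_{q_i}^\delta\Bigg),
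$$
with $0^0=1$. The hypothesis of the unicity theorem of~\cite{CLM} is $\lambda(\P)<1$.
\end{definition}

\subsection{Some notions of topology and computability}

The \emph{core} of $\P$ is $C_\P=\bigcap_nT_\P^n(\mathcal I)$. By compactness, it is non-empty and $T_\P(C_\P)=C_\P$. It is a singleton exactly when $T_\P^n$ converges uniformly to a constant.

\begin{theorem}[Jano\v{s}~\cite{Janos}]
Let $T$ be a continuous self-mapping of a compact metrizable space $X$. If $\bigcap_nT^n(X)$ is a singleton, then $T$ is a contraction for some metric inducing the topology of $X$.
\end{theorem}

The converse is immediate. Hence, $\P$ is contractive if and only if $C_\P$ is a singleton. Besides Brouwer's theorem, we need the following form of the Knaster--Kuratowski--Mazurkiewicz lemma. It follows from the usual form by shrinking the open cover to a closed one.

\begin{lemma}[\cite{KKM}]\label{lem:kkm}
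Let $r>0$ and $\Delta=\{v\in\mathbb R^m\mid v\ge0,\ \sum_iv_i=r\}$. If relatively open sets $U_1,\dots,U_m$ cover $\Delta$ and $v_i>0$ for all $v\in U_i$, then these sets have a common point.
\end{lemma}

A Turing machine is \emph{mortal} if it halts from every configuration, where the state and the whole bi-infinite tape are arbitrary.

\begin{theorem}\label{th:classic}
\begin{enumerate}
\item The first-order theory of the ordered field $\mathbb R$ is decidable (Tarski~\cite{Tarski}).
\item It is undecidable whether a two-counter machine halts when started with empty counters (Minsky~\cite{Minsky}).
\item It is undecidable whether a one-tape Turing machine is mortal (Hooper~\cite{Hooper}).
\end{enumerate}
\end{theorem}

\section{On the contractivity of the immediate consequence operator}\label{sec:pos}

\subsection{An exact criterion}

Monotonicity for inclusion bounds the core from outside. In order to prove contractivity, it is enough to find a bound from inside.

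\begin{lemma}\label{lem:sandwich}
Suppose that $T_\P$ has only one fix-point $M$. Then $I\subseteq M$ for all $I\in C_\P$. If some $J$ satisfies $J\subseteq T_\P(J)$ and $J\subseteq I$ for all $I\in C_\P$, then $\P$ is contractive.
\end{lemma}
\begin{proof}
Let $U$ be the constant interpretation $[0,1]$. With respect to inclusion, $T_\P^n(U)$ decreases and $T_\P^n(J)$ increases. Both sequences converge to fix-points, that is, to $M$. Each $I\in C_\P$ can be written, for every $n$, as $T_\P^n(I_n)$ with $I_n\in C_\P$. Hence $I\subseteq T_\P^n(U)$, which gives $I\subseteq M$. If $J$ exists, then also $T_\P^n(J)\subseteq I$, and so $I=M$.\qed
\end{proof}

The use of Lemma~\ref{lem:kkm} in the next proof is taken from the small gain theory of Dashkovskiy, R\"uffer and Wirth~\cite{DRW}.

\begin{theorem}\label{th:criterion}
A program $\P$ is contractive if and only if $T_\P$ has only one fix-point $M$ and there exist $n\ge0$ and $J\in\mathcal I$ such that
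\begin{equation}\label{eq:criterion}
J\subseteq T_\P(J)\qquad\text{and}\qquad J\subseteq T_\P^n(I)\ \text{ for all } I\subseteq M .
\end{equation}
Consequently, the contractive programs with rational weights form a recursively enumerable set.
\end{theorem}
\begin{proof}
Assume the condition. Every element of the core is $T_\P^n(I)$ for some $I\in C_\P$, and $I\subseteq M$. Thus it contains $J$, and Lemma~\ref{lem:sandwich} applies.

Conversely, let $\P$ be contractive with fix-point $M$. If $M$ is precise, take $J=M$ and $n=0$. Otherwise, describe each $I\subseteq M$ by the non-negative vector $v\in\mathbb R^m$ with coordinates
$$I(p)^--M(p)^-\qquad\text{and}\qquad M(p)^+-I(p)^+,$$
where $p$ ranges over the symbols with $\wid(M(p))>0$. Larger vectors correspond to smaller intervals. In these coordinates $T_\P$ is a continuous monotonic mapping $f$, and $f^n\to0$ uniformly. For small $r$, the simplex $\Delta$ of Lemma~\ref{lem:kkm} is contained in the domain of $f$.

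No $v\in\Delta$ satisfies $f(v)\ge v$, because its orbit would be increasing. Therefore the open sets $U_i=\{v\in\Delta\mid f(v)_i<v_i\}$ cover $\Delta$. Lemma~\ref{lem:kkm} gives a vector $v$ with $v_i>f(v)_i\ge0$ for all $i$. The corresponding interpretation $J$ satisfies $J\subseteq T_\P(J)$. Since all the coordinates of $v$ are positive, some $f^n$ is everywhere at most $v$. This is the second part of~\eqref{eq:criterion}.

For each fixed $n$, the whole condition is a first-order sentence over $\mathbb R$. The last claim follows from Theorem~\ref{th:classic}(1).\qed
\end{proof}

\begin{corollary}\label{cor:precise}
Suppose that all weights are precise and that $\alpha=\beta$ and $\gamma=\delta$ in every rule. Then $\P$ is contractive if and only if $T_\P$ has only one fix-point. For rational weights, this is decidable.
\end{corollary}
\begin{proof}
The operator preserves precise interpretations, so it has a precise fix-point $M$ by Brouwer's theorem. If $M$ is the only fix-point, then~\eqref{eq:criterion} holds with $J=M$ and $n=0$.\qed
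\end{proof}

\subsection{Programs satisfying the strict inequality}

The inequality $\lambda(\P)<1$ only involves the upper endpoints. The proof in~\cite{CLM} bounds the Lipschitz constant of the lower endpoints by that of the upper ones. This step is valid when $\gamma=\delta$ in every rule, but not in general.

\begin{example}\label{ex:two}
The program
$$\langle p\leftarrow^{16}_{11}\neg q;\ 0.9\rangle,\qquad\langle q\leftarrow^{12}_{12}\neg p;\ 0.4\rangle$$
has $\lambda(\P)=0.9$. Put $f_j(x)=0.9\,(1-0.4(1-x)^2)^j$. Since $f_6(0)>0$, $f_6(0.4)<0.36$ and $f_6(0.8)>0.81$, the mapping $f_6$ has two fix-points in $(0,0.8)$. Since $f_1(0.8)>0.8$ and $f_1(1)<1$, the mapping $f_1$ has a fix-point $y\in(0.8,1)$. For each of the two fix-points $x$ of $f_6$, the interpretation
$$I(p)=[x,y],\qquad I(q)=[0.4(1-y)^2,\ 0.4(1-x)^2]$$
is a fix-point of $T_\P$. Both are stable models, because the bodies contain no positive literals.\qed
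\end{example}

Nevertheless, under this inequality a second stable model is the only obstacle to the method.

\begin{theorem}\label{th:strict}
A program with $\lambda(\P)<1$ is contractive if and only if it has a unique stable model. In that case, the iteration of $T_\P$ converges to this model from every interpretation.
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:exist}. For sufficiency, write $\lambda=\lambda(\P)$ and $K=\prod_p[0,\vartheta_p]$.

We first show that every fix-point $I$ of $T_\P$ is stable. Let $I'\le I$ be the least model of $\P_I$. Both are fix-points of $T_{\P_I}$, which acts separately on lower and upper endpoints. Fix one of the two endpoints, and let $x'\le x$ be the corresponding vectors, which lie in $K$. If they differ, choose $p$ with $x_p>x'_p$ and $x_p$ as large as possible, and take a rule~\eqref{eq:rule} which produces $x_p$. For $j\le h$,
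$$0<x_p\le(\vartheta^+)^\beta(x_{q_1}\cdots x_{q_h})^\delta\le\lambda\,x_{q_j}.$$
Thus $x_{q_j}>x_p$, and so $x_{q_j}=x'_{q_j}$. The same rule then gives $x'_p\ge x_p$, a contradiction. Consequently, a unique stable model is the only fix-point.

For a precise interpretation $x$, let $\Gamma(x)\in K$ be the vector of upper endpoints of $T_\P(x)$. On $K$, the upper endpoint produced by each rule has a gradient of $\ell^1$-norm at most $\lambda$. Hence $\Gamma$ is a contraction of $K$ for the supremum norm. Let $x^*$ be its fix-point. Notice that $x\subseteq I$ implies $\Gamma(x)\subseteq T_\P(x)\subseteq T_\P(I)$. In particular, $x^*\subseteq T_\P(x^*)$.

Given $I\in C_\P$, write $I=T_\P^n(I_n)$ with $I_n\in C_\P$, and choose a precise $x_n\subseteq I_n$. Then $x_n\in K$, $\Gamma^n(x_n)\subseteq I$ and $\Gamma^n(x_n)\to x^*$. Therefore $x^*\subseteq I$, and Lemma~\ref{lem:sandwich} applies with $J=x^*$.\qed
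\end{proof}

\section{On the undecidability of convergence and contractivity}\label{sec:neg}

Both reductions represent a real number as the logarithm of a quotient of two truth-values.

A \emph{term} is built from variables and the constants $1$ and $1/2$ by means of $*$, $\vee$ and $\neg$. Thus $\wedge$ and the constants $2^{-j}$ and $1-2^{-j}$ are available. Terms can be evaluated on numbers or on intervals. They are monotonic for inclusion and take precise values at precise arguments.

An \emph{integer expression} is built from real variables $x_1,\dots,x_m$ and the constant $1$ by means of $+$, $-$ and $\max$. Minima, absolute values and affine functions with integer coefficients are integer expressions. For $y=(a_1,b_1,\dots,a_m,b_m)\in(0,1]^{2m}$, put
$$\pi(y)=\big(\log_2(a_1/b_1),\dots,\log_2(a_m/b_m)\big).$$
The following lemma is the usual calculus of max-plus fractions.

\begin{lemma}\label{lem:ratio}
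For each integer expression $f$ one can compute negation-free terms $N_f$ and $D_f$ which are positive on $(0,1]^{2m}$ and satisfy $N_f(y)/D_f(y)=2^{f(\pi(y))}$ there.
\end{lemma}
\begin{proof}
Use the pair $(a_i,b_i)$ for $x_i$, and $(1,1/2)$ for $1$. If $(N,D)$ and $(N',D')$ represent $f$ and $f'$, then $(NN',DD')$, $(ND',DN')$ and $(ND'\vee N'D,DD')$ represent $f+f'$, $f-f'$ and $\max\{f,f'\}$, respectively.\qed
\end{proof}

\subsection{Iteration from the least interpretation when $\lambda(\P)\le1$}

Theorem~\ref{th:strict} fails at the boundary. The program $\{\langle p\leftarrow^{12}_{11}\neg p;1\rangle\}$ has $\lambda(\P)=1$ and only the fix-point $[0,1]$, while the orbit of $I_\bot$ alternates between $[0,0]$ and $[1,1]$. We now build an oscillation which dies out exactly when a given machine halts.

\begin{theorem}\label{th:bottom}
From a two-counter machine one can compute a program $\P$ with rational weights and $\lambda(\P)\le1$ such that:
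\begin{enumerate}
\item $T_\P$ has only one fix-point $M$, which is the unique stable model;
\item if the machine halts from empty counters, then $T_\P^t(I_\bot)\to M$;
\item otherwise, $T_\P^t(I_\bot)$ does not converge.
\end{enumerate}
Hence, convergence from $I_\bot$ is undecidable for such programs.
\end{theorem}
\begin{proof}
\emph{The machine.} Number the states so that $0$ is the initial one, and let the machine stay in its halting state once it is reached. On integers, the indicator of $n=0$ is $\max\{0,1-|n|\}$, and conjunction of indicators is their minimum. One step adds to the configuration an integer vector selected by such indicators. Thus it is given by a tuple $F$ of integer expressions in four variables: the state, the two counters, and a flag which is set to the indicator of the halting state. The flag of $F^t(0)$ is always $0$ if the machine does not halt, and is eventually $1$ otherwise.

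Expand each of the terms $a_1*N_{F_i}$ and $a_1*D_{F_i}$ as a maximum of monomials. These have coefficients in $(0,1]$ and degrees between $1$ and some $k$. Introduce $k$ symbols, called copies, for each of the eight variables $a_i,b_i$. Each copy of $a_i$ receives one rule for each monomial of $a_1*N_{F_i}$. The body of this rule is the product of the variables of the monomial, written with distinct copies, and its weight is the coefficient divided by $2k$. Proceed likewise for $b_i$ and $a_1*D_{F_i}$. Finally, add the fact $\langle e\leftarrow1;1\rangle$ and, for every copy $q$, the rule $\langle q\leftarrow\neg e;1\rangle$.

Once $e$ has the value $1$, the largest upper endpoint of a copy is at least halved at each step. In particular, all copies vanish in every fix-point. Let $I_t=T_\P^t(I_\bot)$. In $I_1$, the symbol $e$ and all copies have the value $1$. By induction, for $t\ge1$ the copies of each variable have a common precise positive value, and the image of these values under $\pi$ is $F^{t-1}(0)$. These values tend to $0$.

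\emph{The oscillator.} Let $a$ and $b$ be copies of $a_4$ and $b_4$, and let $\kappa=\frac23(\frac{18}{17})^5$, so that $2/3<\kappa<1$. Complete the program with the rules
$$
\begin{array}{lll}
\langle p_1\leftarrow\neg b;\ 1/2\rangle&\langle c_1\leftarrow\neg c;\ 1\rangle&\langle c\leftarrow\neg c_2;\ 1\rangle\\
\langle p_2\leftarrow a;\ 1/2\rangle&\langle c_2\leftarrow\neg c_1;\ 1\rangle&\langle c\leftarrow\neg c_4;\ 1\rangle\\
\langle p_3\leftarrow\neg p_1*\neg p_2;\ 1/2\rangle&\langle c_3\leftarrow^{12}_{12}\neg c;\ 1/2\rangle&\langle c\leftarrow\neg p_3;\ 4/9\rangle\\
&\langle c_4\leftarrow^{15}_{11}\neg c_3;\ [\kappa,1]\rangle&\langle c\leftarrow1;\ 1/3\rangle
\end{array}
$$
In every rule of $\P$, the product of $\delta$, $\vartheta^+$ and the length of the body is at most $1$. Therefore $\lambda(\P)\le1$.

For $t\ge0$ we have $I_{t+2}(p_3)=(1+I_t(b))(1-I_t(a)/2)/4$. This is at least $1/4$ when $I_t(a)=I_t(b)$, and less than $1/4$ when $I_t(a)=2I_t(b)>0$. Put
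$$v_t=\max\{\tfrac13,\ \tfrac49(1-I_{t+2}(p_3))\}.$$
Then $1/3\le v_t\le4/9$ and $v_t\to1/3$. If the machine does not halt, $v_t=1/3$ for all $t$. If it halts, $v_t>1/3$ for all large $t$.

Write $I_t(c)=[l_t,1-m_t]$ and $\varphi(l)=\kappa\,(1-(1-l)^2/2)^5$. The rules give $I_{t+2}(c_2)=I_t(c)$ and $I_{t+2}(c_4)=[\varphi(l_t),1-m_t^2/2]$. Hence
\begin{equation}\label{eq:clock}
l_{t+3}=\max\{m_t,v_t\},\qquad m_{t+3}=\min\{l_t,\varphi(l_t),1-v_t\}.
\end{equation}
The function $\varphi$ is increasing and $\varphi(2/3)=2/3$. On $[1/3,2/3]$ we have $l\varphi'(l)/\varphi(l)\ge5l(1-l)>1$, so $\varphi(l)/l$ is strictly increasing there. It follows that
\begin{equation}\label{eq:below}
\varphi(l)<l\qquad\text{for }1/3\le l<2/3 .
\end{equation}

\emph{Unicity.} In a fix-point, $p_3$ has the value $1/4$, and the value $[l,1-m]$ of $c$ satisfies $l=\max\{m,1/3\}$ and $m=\min\{l,\varphi(l),2/3\}$. If $l>1/3$, then $l=m\le\varphi(l)$. Since $l\le1-m$, we also have $l\le1/2$, contradicting~\eqref{eq:below}. Thus $l=1/3$ and $m=\varphi(1/3)$, and this determines all the remaining symbols. Proposition~\ref{prop:exist} completes the proof of (1).

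\emph{Convergence.} By~\eqref{eq:clock},
$$l_{t+6}=\max\big\{\min\{l_t,\varphi(l_t),1-v_t\},\ v_{t+3}\big\}.$$
Suppose that the machine does not halt. From $l_1=1$ we get $l_{1+6j}=2/3$ for all $j\ge1$. The sequence $I_t$ does not tend to the only fix-point, so it has no limit.

Suppose that the machine halts. Then $1/3\le l_t<2/3$ for all large $t$. Since $l_{t+6}\le\max\{l_t,4/9\}$, the number $L=\limsup_t l_t$ is less than $2/3$. It satisfies $L\le\max\{\varphi(L),1/3\}$, so $L=1/3$ by~\eqref{eq:below}. Hence $l_t\to1/3$ and $m_t\to\varphi(1/3)$, and therefore $I_t\to M$.\qed
\end{proof}

Contractivity concerns all initial interpretations at once. The previous simulation cannot be used for it, because its truth-values decay to $0$, where they carry no information. The next three subsections construct a simulation whose truth-values stay away from $0$.

\subsection{Turing machines as bounded integer systems}

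Pushing a symbol on a stack coded by a real number requires multiplication by a constant smaller than $1$, and integer expressions do not provide it. We obtain it from an integer matrix which acts as a small scalar on an irrational plane. Boundedness will force the relevant orbits into that plane.

\begin{proposition}\label{prop:integer}
From a Turing machine one can compute a mapping $F\colon\mathbb R^{13}\to\mathbb R^{13}$ and a function $g\colon\mathbb R^{13}\to\mathbb R$, both given by integer expressions, and a bound for the set $W=\{x\mid g(x)\le0\}$, such that:
\begin{enumerate}
\item $W$ contains a forward orbit of $F$ if and only if the machine is not mortal;
\item $W$ contains no periodic orbit of $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let the alphabet be $\{0,\dots,k-1\}$. A configuration consists of an integer $\sigma$, which codes the state and the scanned symbol, and of two infinite stacks $\omega_1,\omega_2$, the two halves of the tape. A non-halting $\sigma$ determines a direction $j\in\{1,2\}$ and a written symbol $e$. The machine pushes $e$ on $\omega_{3-j}$, pops a symbol $d$ from $\omega_j$, and replaces $\sigma$ by a value $\operatorname{next}(\sigma,d)$. We may assume that some $\sigma$ is non-halting.

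\emph{The matrices.} Let $B=24k+1$, and let $\tau$ be the smaller root of $z^2-Bz+1$. It is irrational, its conjugate is $1/\tau$, and $0<\tau<1/(24k)$. Define
$$S(y_0,y_1,y_2,y_3)=(y_1,\ y_2,\ y_3,\ By_3-3y_2+By_1-y_0).$$
The characteristic polynomial of $S$ is
$$z^4-Bz^3+3z^2-Bz+1=(z^2-\tau z+1)(z^2-\tau^{-1}z+1).$$
The matrices $S^{-1}$, $A=S+S^{-1}$ and $A^{-1}=B\,\mathrm{Id}-A$ have integer entries. We have $\mathbb R^4=E\oplus E^+\oplus E^-$, where $E=\ker(S^2-\tau S+\mathrm{Id})$ and $E^\pm$ are the eigenlines of $S$ for $\mu^{\pm1}$, with $\mu>1$ and $\mu+\mu^{-1}=\tau^{-1}$. The matrix $A$ acts as $\tau$ on $E$ and as $\tau^{-1}$ on $E^\pm$. Moreover, $\mu^2\tau>1/(4\tau)>1$.

A vector $y\in E$ extends to a two-sided sequence with $y_{i+2}=\tau y_{i+1}-y_i$, on which $S$ is the shift. The quantity $y_i^2-\tau y_iy_{i+1}+y_{i+1}^2$ does not depend on $i$. It is at least $\frac34y_i^2$, and for $i=0$ it is at most $3\|y\|^2$. Therefore
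\begin{equation}\label{eq:rotation}
\|S^ny\|\le2\|y\|\qquad\text{for all }y\in E,\ n\in\mathbb Z .
\end{equation}

\emph{The system.} Use coordinates $(s,c,x_1,x_2)\in\mathbb R\times(\mathbb R^4)^3$. For each non-halting $\sigma$, with its $j$ and $e$, and each symbol $d$, put
\begin{align*}
g_{\sigma,d}=\max\big\{&|s-\sigma|,\ 1-\|c\|,\ \|c\|-4,\\
&\|x_1\|-4k,\ \|x_2\|-4k,\ 3\|x_j-dc\|-1\big\}.
\end{align*}
This function is non-negative. Let $W_{\sigma,d}$ be its zero set, and let $F_{\sigma,d}$ be the affine mapping given by
\begin{align*}
s'&=\operatorname{next}(\sigma,d),& x_j'&=S^2A^{-1}(x_j-dc),\\
c'&=S^2c,& x_{3-j}'&=S^2(ec+Ax_{3-j}).
\end{align*}
On any other set $W_{\sigma',d'}$ we have $g_{\sigma,d}\ge1$. This is clear if $\sigma'\ne\sigma$, and otherwise $\|x_j-dc\|\ge\|c\|-1/3\ge2/3$.

Put $g=\min g_{\sigma,d}$. Then $W$ is the union of the sets $W_{\sigma,d}$, so it is compact and explicitly bounded. Choose an integer $L$ with $2\|F_{\sigma,d}\|\le L$ on $W$ for all $\sigma,d$, and define, in each coordinate, $F=\max_{\sigma,d}(F_{\sigma,d}-Lg_{\sigma,d})$. Then $F=F_{\sigma,d}$ on $W_{\sigma,d}$.

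\emph{An infinite run gives an orbit.} Code a stack $\omega=d_0d_1\ldots$, with top $d_0$, by $\langle\omega\rangle=\sum_nd_n\tau^n\in[0,k]$. Choose $c_0\in E$ with $\|c_0\|=2$, and associate with the configuration at time $t$ the point
$$s(t)=\sigma_t,\qquad c(t)=S^{2t}c_0,\qquad x_i(t)=\langle\omega_i(t)\rangle\,c(t).$$
By~\eqref{eq:rotation}, $1\le\|c(t)\|\le4$. If $d$ is the symbol popped at time $t$, then $\|x_j(t)-dc(t)\|\le4k\tau<1/3$. Hence the point lies in $W_{\sigma_t,d}$. Since $A=\tau$ on $E$, its image under $F$ is the point associated with time $t+1$.

\emph{Two-sided orbits lie in the plane.} Consider an orbit in $W$ indexed by $\mathbb Z$. At each step, the components of $c$ in $E^+$ and $E^-$ are multiplied by $\mu^2$ and $\mu^{-2}$. They are bounded in both directions of time, so they vanish. Consequently, the $E^+$-component of $x_i$ is multiplied at each step by a factor at least $\mu^2\tau>1$, and its $E^-$-component by a positive factor at most $(\mu^2\tau)^{-1}<1$. They vanish for the same reason. Thus $c,x_1,x_2\in E$ at all times.

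If the orbit were periodic, a positive power of $S$ would fix a non-zero vector of $E$. Then $\tau=\zeta+\zeta^{-1}$ for a root of unity $\zeta$, and all conjugates of $\tau$ would lie in $[-2,2]$. Since $1/\tau>2$, this proves (2).

\emph{An orbit gives an infinite run.} If $W$ contains a forward orbit, the set of its limit points is non-empty, lies in $W$ and is mapped onto itself by $F$. So $W$ contains a two-sided orbit. The sets $W_{\sigma_t,d_t}$ which it visits for $t\ge0$ prescribe a sequence of pushes and pops on each stack. In terms of $y_i(t)=S^{-2t}x_i(t)$, a push of $e$ and a pop of $d$ act as
$$y\mapsto e\,c(0)+\tau y\qquad\text{and}\qquad y\mapsto\tau^{-1}(y-d\,c(0)),$$
and they cancel when $d=e$.

Match the pushes and pops on stack $i$ as parentheses. We claim that if a push of $e$ at time $t$ is matched with a pop of $d$ at time $t'$, then $d=e$. By induction on $t'-t$, the operations between them cancel, so $y_i(t')=e\,c(0)+\tau y_i(t)$. By~\eqref{eq:rotation},
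$$\|x_i(t')-e\,c(t')\|=\tau\|S^{2(t'-t)}x_i(t)\|\le8k\tau<1/3 .$$
Since $\|x_i(t')-d\,c(t')\|\le1/3$ and $\|c(t')\|\ge1$, the claim follows.

Let $\omega_i$ list, in order, the symbols of the unmatched pops on stack $i$, followed by zeros if there are finitely many. Started at $(\sigma_0,\omega_1,\omega_2)$, the machine performs exactly the prescribed operations, and so it never halts.\qed
\end{proof}

\subsection{Exact rescaling of quotients}

The terms of Lemma~\ref{lem:ratio} make numerators and denominators small. The next lemma uses negation to enlarge both by exactly the same factor.

\begin{lemma}\label{lem:rescale}
There is a pair of terms $R$ such that, for all $a,b\in(0,1]$, we have $R(a,b)=(\rho a,\rho b)$ for some $\rho>0$, and
$$\max\{\rho a,\rho b\}\ge\min\{\tfrac98\max\{a,b\},\ \tfrac12\}.$$
\end{lemma}
\begin{proof}
Put $b'=b*\neg(\frac12*a)$ and
$$R(a,b)=\big(\neg(\neg a*\neg a)*\neg(\tfrac12*b'),\ \ \neg(\neg b'*\neg b')\big).$$
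The two components are $a(2-a)(1-b'/2)$ and $b(1-a/2)(2-b')$. They equal $\rho a$ and $\rho b$ for $\rho=2(1-a/2)(1-b'/2)$. With $u=\max\{a,b\}$, we have $\rho u\ge u(2-u)^2/2$. This is at least $9u/8$ when $u\le1/2$. It is at least $1/2$ when $1/2\le u\le1$, because then $u(2-u)^2-1=(u-1)(u^2-3u+1)\ge0$.\qed
\end{proof}

Given $\eta=2^{-\nu}$ with $\nu\ge5$, we write $Z=[\eta,1-\eta]$ and $\operatorname{cl}(x)=(x\vee\eta)\wedge(1-\eta)$.

\begin{proposition}\label{prop:terms}
From a Turing machine one can compute an integer $\nu\ge5$, a tuple $G$ of $26$ terms in $26$ variables whose values are always contained in $Z$, and terms $N,D$ which are positive on $Z^{26}$, such that the set of points $V=\{y\in Z^{26}\mid N(y)\le D(y)\}$ satisfies:
\begin{enumerate}
\item $V$ contains a forward orbit of $G$ if and only if the machine is not mortal;
\item $V$ contains no periodic orbit of $G$.
\end{enumerate}
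\end{proposition}
\begin{proof}
Take $F$, $g$ and $W$ from Proposition~\ref{prop:integer}. Choose $\nu\ge5$ such that $\|x\|$ and $\|F(x)\|$ are at most $\nu-2$ on $W$. With $N=N_g$ and $D=D_g$, we have $V=Z^{26}\cap\pi^{-1}(W)$. Every point of $W$ is represented by pairs whose larger entry is $1/2$, and these lie in $Z^2$. Thus $\pi(V)=W$.

On $Z^{26}$, the terms $N_{F_i}$ and $D_{F_i}$ are at least their values at $(\eta,\dots,\eta)$. Let $\varepsilon>0$ be the least of these values, and choose $n$ with $(9/8)^n\varepsilon\ge1/2$. The $i$-th pair of $G$ is obtained by multiplying both entries of $R^n(N_{F_i},D_{F_i})$ by $1/2$ and applying $\operatorname{cl}$ to them.

Let $y\in V$. Before $\operatorname{cl}$ is applied, the larger entry of this pair belongs to $[1/4,1/2]$, and the quotient is $2^{F_i(\pi(y))}$. So both entries are already in $Z$. Therefore $\pi(G(y))=F(\pi(y))$ on $V$. Orbits in $V$ project to orbits in $W$, and orbits in $W$ lift to $V$. Both claims follow.\qed
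\end{proof}

\subsection{Undecidability of contractivity}

It remains to arrange that every orbit which leaves $V$ ends at one and the same state. This is where an imprecise weight is used.

\begin{proposition}\label{prop:alarm}
Let $0\le\theta<1$. From a Turing machine one can compute $\nu\ge5$ and a mapping $\Phi\colon\C^{27}\to\C^{27}$, given by terms which may also contain the constant $[\theta,1]$, such that:
\begin{enumerate}
\item $\Omega=(Z,\dots,Z)$ is fixed by $\Phi$ and is its only periodic point;
\item if the machine is mortal, some power of $\Phi$ is constant;
\item otherwise, $\Phi$ has a forward orbit of precise states.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\nu,G,N,D$ and $V$ from Proposition~\ref{prop:terms}. A state is a pair $(y,z)\in\C^{26}\times\C$.

\emph{Amplifying the width.} Let $z=[l,u]$ have width $r$. The interval $z*\neg z=[l(1-u),u(1-l)]$ also has width $r$. Its lower endpoint is at most $1/4$, and the sum of its endpoints is $l+u-2lu\le(1+r^2)/2$. Hence the term $Q(z)=\neg(z*\neg z)*\neg(z*\neg z)$ satisfies
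$$Q(z)^+\ge9/16,\qquad\wid(Q(z))\ge\psi(r),\quad\text{where }\psi(r)=r(3-r^2)/2 .$$
The function $\psi$ is increasing on $[0,1]$, and $\psi^n(1/2)\to1$.

\emph{Detecting the exit from $V$.} Define
\begin{align*}
w(y)&=\tfrac{15}{16}*\neg\Big(\tfrac1{16}*\big(D(y)\vee([\theta,1]*N(y))\big)\Big),\\
H(y,z)&=\tfrac{15}{16}*\neg\big(w(y)*Q(z)\big).
\end{align*}
For a point $y\in Z^{26}$, the interval $D\vee([\theta,1]*N)$ is $[\max\{D,\theta N\},\max\{D,N\}]$. Thus $w(y)$ is precise if and only if $y\in V$.

For all states, $w(y)\subseteq[\frac{225}{256},\frac{15}{16}]$ and $H(y,z)\subseteq[\frac{15}{256},\frac{15}{16}]\subseteq Z$. The identity $\wid(w*Q)=w^-\wid(Q)+Q^+\wid(w)$ gives $\wid(H)\ge\frac34\psi(\wid(z))+\frac12\wid(w)$. In particular,
\begin{equation}\label{eq:growth}
\wid(H(y,z))\ge\tfrac{33}{32}\wid(z)+\tfrac12\wid(w(y))\qquad\text{if }\wid(z)\le\tfrac12 .
\end{equation}

\emph{Erasing the state.} Choose $n$ with $(\psi^n(1/2))^\nu\ge1-\eta$. Let $s(z)$ be the product of $\nu$ copies of $Q^n(z)*\neg Q^n(z)$, where $Q^n$ is the $n$-th iterate. Then $s(z)^-\le4^{-\nu}\le\eta$ for all $z$, and $s(z)^+\ge1-\eta$ when $\wid(z)\ge1/2$. Put
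$$O(x,z)=\operatorname{cl}\big((x\wedge\neg s(z))\vee s(z)\big).$$
Let $x\subseteq Z$. If $z$ is precise, then $O(x,z)=x$. By monotonicity, $x\subseteq O(x,z)\subseteq Z$ for every $z$. If $\wid(z)\ge1/2$, then $O(x,z)=Z$. Finally, define
$$\Phi(y,z)=\big(O(G_1(y),z),\dots,O(G_{26}(y),z),\ O(H(y,z),z)\big).$$
All values of $\Phi$ are contained in $\Omega$, and $\Phi(y,z)=\Omega$ if $\wid(z)\ge1/2$. In particular, $\Phi(\Omega)=\Omega$.

\emph{The orbits.} If $(y,z)$ is precise and $y\in V$, then $\Phi(y,z)=(G(y),H(y,z))$ is precise. This proves (3).

Now let $(y,z)$ be precise, with $y\in Z^{26}$, and suppose that the $G$-orbit of $y$ is not contained in $V$. After the first point outside $V$, the last coordinate has positive width. By~\eqref{eq:growth}, this width grows geometrically until it exceeds $1/2$, and the next state is $\Omega$. By monotonicity we obtain:
\begin{itemize}
\item[$(\dagger)$] If the box $y$ contains a point of $Z^{26}$ whose $G$-orbit is not contained in $V$, then $\Phi^t(y,z)=\Omega$ for all large $t$.
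\end{itemize}

Suppose that $\Phi^t(y,z)=(y,z)$ for some $t\ge1$. Then the box $y$ lies in $Z^{26}$, and $G^t$ maps it into itself, since $x\subseteq O(x,z)$. By Brouwer's theorem, it contains a periodic point of $G$. Its orbit is not contained in $V$, so $(\dagger)$ gives $(y,z)=\Omega$. This proves (1).

If the machine is mortal, $(\dagger)$ applies to every value of $\Phi$, so every orbit reaches $\Omega$. Let $U_t$ be the set of states whose image under $\Phi^t$ has a last coordinate of width greater than $1/2$. These sets are open, increasing and cover a compact space. Thus some $U_t$ is the whole space, and $\Phi^{t+1}$ is constant.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix a rational $\theta$ with $0\le\theta<1$. From a Turing machine one can compute a program $\P$ such that:
\begin{enumerate}
\item only the ordinary product is used, and each body has at most two literals, so that $\lambda(\P)\le2$;
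\item all weights are $1$, except for one fact of weight $1/2$ and one fact of weight $[\theta,1]$;
\item $\P$ has a unique stable model $M$, which is the only periodic point of $T_\P$;
\item if the machine is mortal, there is $n$ such that $T_\P^n(I)=M$ for all $I$, and so $\P$ is contractive;
\item otherwise, some orbit $T_\P^t(I)$ does not converge and satisfies $\|T_\P^t(I)-M\|>1/4$ for infinitely many $t$.
\end{enumerate}
In particular, contractivity is undecidable for programs satisfying (1)--(3).
\end{theorem}
\begin{proof}
Write the terms of the mapping $\Phi$ of Proposition~\ref{prop:alarm} as disjoint trees, with a copy gate at each leaf. By inserting more copy gates, arrange them as a circuit with layers $0,\dots,L$. Layer $0$ holds the inputs, layer $L$ holds the outputs, and each gate reads only constants or nodes of the previous layer. The two inputs of a binary gate are distinct nodes. Identify layer $L$ with layer $0$.

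Take one symbol for each node. The constants $1$, $1/2$ and $[\theta,1]$ are three further symbols, defined by facts. A copy, a negation and a product become the rules $p\leftarrow q$, $p\leftarrow\neg q$ and $p\leftarrow q*q'$, and a maximum becomes the two rules $p\leftarrow q$ and $p\leftarrow q'$. All these rules have weight $1$. This gives (1) and (2).

Along any orbit of $T_\P$, the constants have their intended values from time $1$ on. Let $\xi_t$ be the value of layer $0$ at time $t$. For $t\ge1$ we have
$$\xi_{t+L}=\Phi(\xi_t),$$
and the value of layer $i$ at time $t+i$ is a fixed function of $\xi_t$.

On a periodic orbit of $T_\P$, each $\xi_t$ is periodic for $\Phi$, and so it equals $\Omega$. This determines all the layers. Together with Proposition~\ref{prop:exist}, this proves (3). If $\Phi^j$ is constant, then so is $T_\P^{1+(j+1)L}$, which proves (4).

If the machine is not mortal, start with the correct constants and with the first state of a precise orbit of $\Phi$ in layer $0$. Then all the states $\xi_{jL}$ are precise. Their distance to $\Omega$ is at least $1/2-\eta>1/4$. Since $M$ is the only possible limit, (5) follows. The last claim is now a consequence of Theorem~\ref{th:classic}(3).\qed
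\end{proof}

By Corollary~\ref{cor:precise}, the imprecise weight cannot be removed from this statement. The first consequence below limits every possible improvement of the hypothesis of~\cite{CLM}, and the second concerns the cost of the iteration. Say that a program is \emph{terminating} if some power of $T_\P$ is constant.

\begin{corollary}\label{cor:limits}
Consider the programs satisfying (1) and (2) of Theorem~\ref{th:main}.
\begin{enumerate}
\item Every decidable condition which implies convergence of the iteration from all interpretations fails for infinitely many terminating programs.
\item There is no total computable function $f$ such that $\|T_\P^{f(\P)}(I)-M\|\le1/4$ for every terminating program $\P$, with stable model $M$, and every $I$.
\end{enumerate}
\end{corollary}
\begin{proof}
If the condition failed for only finitely many terminating programs, we could add them to it. The resulting condition would distinguish cases (4) and (5) of Theorem~\ref{th:main}, and so it would decide mortality.

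In case (5), for every $n$ there is $I$ with $\|T_\P^n(I)-M\|>1/4$, namely a suitable point of the divergent orbit. Hence, if $f$ existed, the machine would be mortal exactly when the stated inequality holds for all $I$. This is a first-order sentence over $\mathbb R$, since $M$ is the only fix-point. Mortality would again be decidable.\qed
\end{proof}

The result also transfers to the setting of Madrid and Ojeda-Aciego~\cite{Madrid}.

\begin{corollary}
Contractivity is undecidable for normal programs on $[0,1]$ with the product, the standard negation, weights in $\{1/2,1\}$, at most two literals per body and a unique stable model.
\end{corollary}
\begin{proof}
Take $\theta=1/2$. The endpoints of the values of $\Phi$ are terms in the endpoints of its arguments. Compose these terms with the sorting $(l,u)\mapsto(l\wedge u,l\vee u)$ of each pair of arguments. We obtain a self-mapping of $[0,1]^{54}$, given by terms, whose image lies in the set of sorted pairs and which agrees with $\Phi$ on that set. It has exactly one periodic point, and it has a constant power or a divergent orbit according to whether the machine is mortal or not.

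Translate it into a program as in Theorem~\ref{th:main}, after appending two layers of negations. Every reduct is then acyclic and has only one fix-point. Hence the only fix-point of $T_\P$ is a stable model, and the rest of that proof applies.\qed
\end{proof}

\section{Conclusions and future work}\label{sec:con}

For interval-valued programs with product bodies and a unique stable model, the constant in the inequality of Cornejo, Lobo and Medina is a sharp boundary. The iteration from $I_\bot$ always converges when $\lambda(\P)<1$, and its convergence is undecidable when $\lambda(\P)\le1$. The full range of the contraction method is described by Theorem~\ref{th:criterion}, as the union of a sequence of decidable conditions. Theorem~\ref{th:main} shows that no single decidable condition describes it.

We have proved that contractivity is undecidable for $\lambda(\P)\le2$, while Theorems~\ref{th:strict} and~\ref{th:classic}(1) make it decidable for $\lambda(\P)<1$. We do not know what happens under a bound $\lambda(\P)\le c$ with $1\le c<2$. Our reductions also use an unbounded number of symbols and several rules with the same head. Whether either feature is necessary remains open.

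\end{document}
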